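# A derivative-free method with subpolynomially many evaluations for banded equations with monotone elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations F(x) = 0, x ∈ Ω, in n unknowns, where F is a sum of monotone Lipschitz elements, each acting on a bounded number of consecutive variables. The convex set Ω is known, has the same band structure and is linearly regular, as a box is. An evaluation of F is assumed to return the values of its elements. We give a deterministic method that finds x ∈ Ω with ‖F(x)‖ ≤ ε using exp(O(√(log n log log n))) log²(1/ε) evaluations. The Lipschitz constant, the norm of a solution and the regularity constant enter only through the logarithm. Neither differentiability nor strong monotonicity is required. The bound concerns evaluations, not arithmetic. If monotonicity is weakened to the Minty condition, then Ω(n) evaluations are necessary at inverse polynomial accuracy, even for bidiagonal systems and randomized methods.

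*MSC:* 65H10, 47H05, 90C60

*Keywords:* Monotone equations; Derivative-free method; Partial separability; Evaluation complexity

## 1. Introduction

We consider the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

for a banded system. Write $x=(x_0,\dots,x_m)$ with $x_j\in\mathbb R^w$, so that $n=(m+1)w$, and let $U_jx=(x_{j-1},x_j)$. We suppose that

$$F(x)=\sum_{j=1}^mU_j^TF_j(U_jx),\qquad \Omega=\{x: U_jx\in\Omega_j,\ 1\le j\le m\}. \tag{1.2}$$

The *elements* $F_j:\mathbb R^{2w}\to\mathbb R^{2w}$ are unknown monotone Lipschitz maps, and the $\Omega_j$ are known closed convex sets. As in partitioned quasi-Newton methods [1], an *evaluation* at $x$ returns all the vectors $F_j(U_jx)$. Discretized boundary value problems and dissipative evolution equations often have this form.

Derivative-free projection methods for (1.1) go back to Solodov and Svaiter [2]. Zheng, Yang and Liang [3] combine the projection step with a three-term conjugate gradient direction. They replace monotonicity by the Minty condition, namely $\langle F(y),y-x^*\rangle\ge0$ for all $y$ and all solutions $x^*$. Their test problems are diagonal or tridiagonal, and their evaluation counts hardly change as $n$ grows. This raises two questions. Can near independence of the dimension be guaranteed for banded problems that are nonsmooth and ill-conditioned? Does the weaker assumption have a cost?

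The usual bounds do not answer the first question. For unconstrained monotone equations, anchoring needs $O(1/\varepsilon)$ evaluations [4]. Cutting-plane methods have logarithmic dependence on $1/\varepsilon$, but their bounds are at least linear in $n$; see [5], and [6] for the Minty condition. A method that only combines computed residuals moves information by one block per evaluation, so it needs order $m$ evaluations on some linear tridiagonal systems [7]. Sparse finite differences [8] overcome this for linear systems, but give no comparable global bound for nonsmooth ones.

The closest results we know concern convex minimization. Hochbaum and Shanthikumar [9] use scaling to treat sums of convex functions of one variable. Dong, Jiang, Lee, Padmanabhan and Ye [10] minimize a sum of $m$ convex functions, each of a bounded number of variables, with $O(m\log(m/\varepsilon))$ subgradient calls to single terms. These calls are chosen one after another, so they do not combine into a few evaluations of the whole sum. The interior-point approach discussed in [10] takes about $\sqrt m$ iterations.

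We prove that, for fixed $w$ and linearly regular constraints, $m^{o(1)}\log^2(1/\varepsilon)$ evaluations suffice (Theorem 3.1). In particular, a trajectory of $m$ arbitrary nonexpansive maps in fixed dimension can be computed to inverse polynomial accuracy in $m^{o(1)}$ rounds, with one call to each map per round. This is the task addressed by parallel-in-time methods [11]. Under the Minty condition, at least $m$ evaluations can be necessary (Theorem 4.1). Throughout, only evaluations are counted. The method manipulates sets of candidate solutions, and we claim no bound on its arithmetic cost.

The method divides the band recursively, as in nested dissection [12]. For a single element it uses Minty's correspondence between monotone and nonexpansive maps [13], John's ellipsoid and the ellipsoid method [14]. The difficulty is that the errors of $B$ subintervals can add up to $B$ times the error of one, which would cancel the gain from recursion. The new ingredient, Lemma 2.3, reduces this factor to a power of $\log B$. It uses the fact that the interaction across each cut has bounded rank.

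Section 2 presents the algorithm and shows that its steps can be carried out. Section 3 proves the evaluation bound. Section 4 gives two applications and the lower bound, and Section 5 concludes. We use the Euclidean norm, write $P_C$ for the projection onto $C$, and take logarithms to base 2.

## 2. Algorithm

In this section the elements are monotone and 1-Lipschitz. Put $d=2w$. For $0<\mu\le1$ define

$$G_j(y)=F_j(y)+y-P_{\Omega_j}(y)+\mu y. \tag{2.1}$$

Each $G_j$ is $\mu$-strongly monotone and 3-Lipschitz. Hence $\sum_jU_j^TG_j(U_jx)$ has a unique zero $x^\mu$. A *round* evaluates every $G_j$ at one point, and the points may be unrelated. By treating odd and even $j$ separately, a round costs two evaluations of $F$.

A *state* is a sequence $z=(x_j,u_j)_{j=0}^m$ in $\mathbb R^w\times\mathbb R^w$ with $u_0=u_m=0$. For an interval $I=\{a+1,\dots,b\}$ let

$$p_I(z)=\big((x_a,x_b),(-u_a,u_b)\big)\in\mathbb R^d\times\mathbb R^d .$$

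We write $p_j$ when $I=\{j\}$. The equation for $x^\mu$ says that there is a state $z^\mu$, with $x$-part $x^\mu$, such that $p_j(z^\mu)$ lies on the graph of $G_j$ for every $j$.

Let $q(y,v)=\langle y,v\rangle$, and put

$$q_I(z,z')=q\big(p_I(z)-p_I(z')\big)=\langle x_b-x_b',u_b-u_b'\rangle-\langle x_a-x_a',u_a-u_a'\rangle .$$

These quantities telescope:

$$q_I=\sum_{j\in I}q_j,\qquad \sum_{j=1}^mq_j=0. \tag{2.2}$$

If $q_j(z,z')<0$, then $p_j(z)$ and $p_j(z')$ cannot both lie on the graph of $G_j$. The method discards states until

$$\nu_I(z,z')=\sum_{j\in I}\max\{0,-q_j(z,z')\}$$

is small for all remaining pairs.

Fix a power of two $B\ge2$ and an integer $D$ with $B^D\ge m$. Set

$$\ell=1+\log B,\qquad K=4\ell,\qquad \Lambda=K^{64w+32},\qquad \eta_h=\frac{\Lambda^{h-D}}{4B}\quad(0\le h\le D).$$

The following procedure receives an interval $I$ with $|I|\le B^h$, a set $S$ of states and a number $\Gamma>0$. It returns a subset of $S$. The number $E$ is set by Algorithm 2.2.

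**Algorithm 2.1: Refine$(h,I,S,\Gamma)$**

**Step 1.** If $S$ is empty, return it. Otherwise set $\Gamma:=\min\{\Gamma,E\}$. If $h>0$, go to Step 3.

**Step 2.** Here $I=\{j\}$. Apply Lemmas 2.1 and 2.2 to $X=p_j(S)$, obtaining $\bar p$, $M$ and $T$. Write $(\xi(z),\zeta(z))=M(p_j(z)-\bar p)$, and put
$$\rho=\sqrt{3d\Gamma},\qquad \theta=\eta_0\rho/(96d).$$
Choose a $\theta$-net of the ball $\|\xi\|\le\rho$ with at most $(3\rho/\theta)^d$ points. At each net point compute $\tilde T(\xi)$ within distance $\theta$ of $T(\xi)$. Return those $z\in S$ for which some net point $\xi$ satisfies
$$\|\xi(z)-\xi\|\le\theta,\qquad \|\zeta(z)-\tilde T(\xi)\|\le2\theta .$$

**Step 3.** Divide $I$ into at most $B$ consecutive intervals $I_i$ with $|I_i|\le B^{h-1}$. For $t=0,1,\dots,D\log B$, put $\Gamma_t=\max\{2^{-t}E,2\Gamma\}$ and
$$S:=\bigcap_i\mathrm{Refine}(h-1,I_i,S,\Gamma_t).$$

**Step 4.** Construct the families $\mathcal F_i$ of Lemma 2.4. For each $i$ and each $(S',\Gamma')\in\mathcal F_i$, call Refine$(h-1,I_i,S',\Gamma')$ and remove from $S$ the members of $S'$ that are not returned. Return $S$.

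Calls for different $i$ involve disjoint sets of elements and run in the same rounds.

**Algorithm 2.2**

**Step 1.** Evaluate all $G_j(0)$. Let $Z$ be the set of states with $\|p_j(z)-(0,G_j(0))\|\le5$ for all $j$. Set $E:=50m$.

**Step 2.** While $E>\mu^2/(12dm)$, set $Z:=\mathrm{Refine}(D,\{1,\dots,m\},Z,E)$ and then $E:=E/2$.

**Step 3.** For each $j$, apply Lemmas 2.1 and 2.2 with $X=p_j(Z)$ and $\Gamma=E$. Compute $(\hat y_j,\hat v_j)$ within distance $\sqrt{\mu/(4m)}$ of $g(0)$.

**Step 4.** Let $\hat x_0$ be the first half of $\hat y_1$, and let $\hat x_j$ be the second half of $\hat y_j$ for $j\ge1$. Output $P_\Omega(\hat x)$.

The first two lemmas provide coordinates adapted to one element.

**Lemma 2.1.** *Let $X\subset\mathbb R^d\times\mathbb R^d$ have diameter at most 10, let $\bar p\in X$, and suppose $|q(p-p')|\le\Gamma$ for all $p,p'\in X$. There is an invertible linear map $M=(M^+,M^-)$ onto $\mathbb R^d\times\mathbb R^d$ such that*

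$$q(p)=\|M^+p\|^2-\|M^-p\|^2\ \text{ for all }p,\qquad \|M(p-\bar p)\|^2\le3d\Gamma\ \text{ for }p\in X.$$

*Moreover, $\|M\|^2\le300d(\Gamma+1/\Gamma)$ and $\|M^{-1}\|\le2\|M\|$.*

**Proof.** Let $W$ be the closed convex hull of $\pm(X-\bar p)$ and the ball of radius $\min\{\Gamma,1\}/10$ about the origin. By polarization, the symmetric bilinear form of $q$ is at most $3\Gamma/2$ in absolute value on pairs from $X-\bar p$. On pairs of generators with one member in the ball, it is at most $\Gamma/2$. Thus $|q|\le3\Gamma/2$ on $W$.

John's theorem gives a centered ellipsoid $\mathcal J$ with $\mathcal J\subset W\subset\sqrt{2d}\,\mathcal J$. Choose coordinates $t_i$ in which $\mathcal J$ is the unit ball and $q=\sum_i\lambda_it_i^2$. Then $|\lambda_i|\le3\Gamma/2$, and there are $d$ coefficients of each sign. Let the coordinates $\sqrt{|\lambda_i|}\,t_i$ define $M$.

We have $\|Mp\|^2\le3d\Gamma$ on $W$. Since $W$ contains the ball, the bound on $\|M\|$ follows. The matrix of $q$ has eigenvalues $\pm1/2$, so the identity for $q$ gives $\|M^{-1}\|\le2\|M\|$. ∎

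**Lemma 2.2.** *In Lemma 2.1, suppose also that $\|\bar p-(0,G_j(0))\|\le5$. For each $\xi\in\mathbb R^d$ there is a unique point $g(\xi)$ on the graph of $G_j$ with $M^+(g(\xi)-\bar p)=\xi$. The map $T(\xi)=M^-(g(\xi)-\bar p)$ is nonexpansive. If $\|\xi\|^2\le3d\Gamma$ and $0<\tau\le1$, then $g(\xi)$ can be found within distance $\tau$ using $O(d^2\log(d(\Gamma+1/\Gamma)/\tau))$ values of $G_j$.*

**Proof.** Let $\kappa=\|M^{-1}\|^2$. On the $d$-dimensional space $\ker M^+$ we have $q(p)\le-\|p\|^2/\kappa$. This space is therefore $\{(y,-Ny)\}$ for a matrix $N$ with
$$\langle Ny,y\rangle\ge(\|y\|^2+\|Ny\|^2)/\kappa .$$
In particular, $\|N\|\le\kappa$. Put $(y_\xi,v_\xi)=\bar p+M^{-1}(\xi,0)$. The condition on $g(\xi)=(y,G_j(y))$ becomes
$$H(y):=G_j(y)-v_\xi+N(y-y_\xi)=0 .$$
The map $H$ is $1/\kappa$-strongly monotone and $(\kappa+3)$-Lipschitz, so it has a unique zero $y^\circ$. Monotonicity of $G_j$ gives $q(g(\xi)-g(\xi'))\ge0$, which says that $T$ is nonexpansive.

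We have $\|H(y_\xi)\|\le20+4\sqrt{3d\Gamma\kappa}$. Start the ellipsoid method from the ball of radius $\kappa\|H(y_\xi)\|+1$ about $y_\xi$. At a center $y$, stop if $\|H(y)\|\le\tau/(4\kappa)$. In that case $(y,G_j(y))$ has the required accuracy.

Otherwise cut with $\{y':\langle H(y),y'-y\rangle\le0\}$. Since
$$\langle H(y),y-y^\circ\rangle\ge\frac{\|H(y)\|^2}{\kappa(\kappa+3)^2},$$
every cut retains the ball of radius $\tau/(4\kappa^2(\kappa+3)^2)$ about $y^\circ$. Each cut reduces the logarithm of the volume by at least a constant multiple of $1/d$. The count follows. ∎

We turn to the main lemma. A kernel on $S\times S$ has *rank at most $r$* if it is a sum of $r$ products $\alpha(s)\beta(s')$. Step $j$ joins the *cuts* $j-1$ and $j$, and we write $\Delta\phi_j=\phi_j-\phi_{j-1}$.

**Lemma 2.3.** *Let $J\subset\{1,\dots,B\}$ be an interval of steps and let $S$ be any set. For each cut $t$ of $J$, let $\phi_t:S\times S\to[-\Gamma,\Gamma]$ have rank at most $r$. Suppose that*

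$$\Delta\phi_j(s,s')\ge-e_j(s)-e_j(s'),\qquad e_j\ge0,\qquad \sum_{j\in J}e_j(s)\le\Gamma$$

*for all $s,s'$. Then for each $j\in J$ there are a coloring of $S$ with at most $K^{8r}$ colors and weights $a_j(s)\ge0$ such that $\sum_ja_j(s)\le K^{8r}\Gamma$ for all $s$, and*

$$|\Delta\phi_j(s,s')|\le a_j(s)+a_j(s')\quad\text{whenever }s,s'\text{ have the same color at }j. \tag{2.3}$$

**Proof.** We use induction on $r$. For $r=0$, one color and zero weights suffice. Let $r\ge1$, and put $A=K^{8(r-1)}$ and $\lambda_k=\Gamma K^{-k}$. Dyadic subintervals of $\{1,\dots,B\}$ have $\ell$ possible lengths, and every interval is a disjoint union of at most $2\ell$ of them.

We assign colors in stages. At the start of stage $k$, the steps at which $s$ has no color yet are partitioned into dyadic *pending intervals*. We maintain two properties.

(a) Each $s$ has at most $2K^{k+2}$ pending intervals.

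(b) If step $j$ is pending for both $s$ and $s'$, then $|\phi_t(s,s')|\le\lambda_k$ for $t=j-1,j$.

At stage 0, both hold for a partition of $J$ into at most $2\ell$ dyadic intervals. We now describe stage $k<\ell$.

*Subdivision.* Call a dyadic interval $I\subset J$ *quiet* for $s$ if $\sum_{j\in I}e_j(s)\le\lambda_{k+1}/4$. At most $4K^{k+1}$ intervals of each length are not quiet for $s$, hence at most $K^{k+2}$ in all.

Bisect the pending intervals of $s$ until each piece is quiet or is a single step. This gives at most $3K^{k+2}$ pieces. On a single step that is not quiet, give $s$ the color $(k,*)$ and the weight $\lambda_k$. By (b), inequality (2.3) holds for this color.

*Division of quiet pieces.* For a dyadic $I$, let $S_I$ consist of those $s$ that have a quiet piece containing $I$. On $S_I\times S_I$, each entry of $\phi_t$ is bounded by $\lambda_k$ along $I$, and its total decrease along $I$ is at most $\lambda_{k+1}/2$. Its total variation along $I$ is therefore at most $3\lambda_k$.

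Let $t^+$ be the first cut of $I$ at which some entry on $S_I\times S_I$ exceeds $\lambda_{k+1}$. Let $t^-$ be the last cut at which some entry is below $-\lambda_{k+1}$. If there is no such cut, use $+\infty$ or $-\infty$, respectively. Divide the steps of $I$ as follows:

- $I^+$ consists of the steps with both cuts at least $t^+$;
- $I^-$ consists of the other steps with both cuts at most $t^-$;
- $I^0$ consists of the steps with both cuts greater than $t^-$ and less than $t^+$.

These three sets are intervals, and at most two steps are left over. We now treat every $s$ for which $I$ itself is a quiet piece. On the leftover steps, give it color $(k,*)$ and weight $\lambda_k$. This is again justified by (b).

*Rank reduction on $I^+$ and $I^-$.* Consider either interval, if it is nonempty. By the bound on the total decrease, there is one pair $(o,o')\in S_I\times S_I$ with $|\phi_t(o,o')|\ge\lambda_k/(2K)$ at all its cuts. On $S_I\times S_I$ define

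$$\psi_t(s,s')=\frac{\phi_t(s,o')\,\phi_t(o,s')}{\phi_t(o,o')} .$$

Subtracting $\psi_t$ is one step of Gaussian elimination. Thus $\phi_t-\psi_t$ has rank at most $r-1$, and it is bounded by $(1+2K)\lambda_k$. Changing the three factors of $\psi_t$ one at a time gives

$$|\Delta\psi_j(s,s')|\le2K|\Delta\phi_j(s,o')|+2K|\Delta\phi_j(o,s')|+4K^2|\Delta\phi_j(o,o')|\le f_j(s)+f_j(s'),$$

where
$$f_j(s)=2K^2\big(|\Delta\phi_j(s,o')|+|\Delta\phi_j(o,s)|+|\Delta\phi_j(o,o')|\big).$$
The variation bound gives $\sum_jf_j(s)\le18K^2\lambda_k$.

Hence the induction hypothesis applies to $\phi_t-\psi_t$ on this interval, with errors $e_j+f_j$ and bound $19K^2\lambda_k$. Let $c$ and $a_j'(s)$ be the resulting color and weight of $s$ at step $j$. Give $s$ the color $(k,|I|,\pm,c)$ and the weight $a_j'(s)+f_j(s)$. The step $j$ and the length $|I|$ determine $I$. Equal colors therefore come from the same application of the induction hypothesis, and (2.3) holds.

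*The next stage.* Divide $I^0$ into at most $2\ell$ dyadic intervals, which become pending for $s$. Property (a) is preserved because $2\ell\cdot3K^{k+2}\le2K^{k+3}$.

For (b), suppose that $j$ remains pending for $s$ and $s'$. Their quiet pieces containing $j$ are nested. If $I$ is the smaller one, then $s,s'\in S_I$ and $j\in I^0$. Thus $|\phi_t(s,s')|\le\lambda_{k+1}$ at both cuts of $j$.

*Counting.* At stage $\ell$, assign one new color and the weight $\lambda_\ell\le\Gamma/B$ on all pending steps. The number of colors is at most $\ell(1+2\ell A)+1\le K^8A$.

At stage $k<\ell$, each piece receives total weight at most
$$2\lambda_k+2(19A+18)K^2\lambda_k\le76AK^2\lambda_k .$$
Since $K=4\ell\ge8$,
$$\sum_ja_j(s)\le\Gamma+\sum_{k<\ell}3K^{k+2}\cdot76AK^2\lambda_k\le58AK^5\Gamma\le K^8A\Gamma .$$
This completes the induction. ∎

The next lemma supplies the families used in Step 4 of Algorithm 2.1.

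**Lemma 2.4.** *Let $I$ be divided into at most $B$ consecutive intervals $I_i$. Let $S$ be a set of states with $q_I\le\Gamma$ and $q_{I_i}\ge-\Gamma/(2B)$ on $S\times S$. There are families $\mathcal F_i$, each of at most $\Lambda$ pairs $(S',\Gamma')$, with the following properties.*

*(i) $S'\subset S$, $\Gamma'\ge\Gamma/B$, and $|q_{I_i}|\le\Gamma'$ on $S'\times S'$.*

*(ii) For any $z,z'\in S$, one can choose $(S_i',\Gamma_i')\in\mathcal F_i$ so that $z,z'\in S_i'$ for all $i$ and $\sum_i\Gamma_i'\le\Lambda\Gamma$.*

**Proof.** Put $\bar q_i=q_{I_i}+\Gamma/(2B)\ge0$. For pairs $s=(z_1,z_2)$ and $s'=(z_1',z_2')$ in $S^2$, let

$$\phi_t(s,s')=\sum_{i\le t}\ \sum_{\alpha,\beta=1}^2\bar q_i(z_\alpha,z'_\beta).$$

These kernels increase with $t$ and take values in $[0,6\Gamma]$.

By (2.2), $\sum_{i\le t}\bar q_i(z,z')$ equals a constant plus $q(p-p')$, where $p,p'\in\mathbb R^{4w}$ depend only on $z,z'$, respectively. Expanding the quadratic form shows that this kernel has rank at most $4w+2$. Summation over $\alpha,\beta$ preserves that bound. So Lemma 2.3 applies on the set $S^2$ with zero errors. Write $\Lambda_0=K^{8(4w+2)}$, so that $\Lambda=\Lambda_0^2$.

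Round each weight $a_i(s)$ up to the least number $\hat a_i(s)$ of the form $2^k\Gamma/B$ with $k\ge0$ an integer. Then $\sum_i\hat a_i(s)\le13\Lambda_0\Gamma$.

For each color and rounded weight $\hat a$ occurring at step $i$, let $S'$ consist of all states that belong to a pair with this color and weight. Put $(S',2\hat a)$ in $\mathcal F_i$. The family has at most $\Lambda_0\log(24\Lambda_0B)\le\Lambda$ members.

The four terms of $\Delta\phi_i$ are nonnegative, so (2.3) gives $0\le\bar q_i\le2\hat a$ on $S'\times S'$. This proves (i). For (ii), use the colors and weights of the pair $(z,z')$, and note that $26\Lambda_0\le\Lambda$. ∎

## 3. Convergence analysis

We make three assumptions. The constants $R$, $L$ and $\gamma$ are known to the method.

**Assumption 3.1.** Problem (1.1) has a solution $x^*$ with $\|x^*\|\le R$.

**Assumption 3.2.** Each element $F_j$ in (1.2) is monotone and $L$-Lipschitz on $\mathbb R^{2w}$.

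**Assumption 3.3.** For some $\gamma\ge1$ and all $x$,
$$\operatorname{dist}(x,\Omega)^2\le\gamma^2\sum_j\operatorname{dist}(U_jx,\Omega_j)^2 .$$

Products of closed convex subsets of $\mathbb R^w$, including boxes and orthants, satisfy Assumption 3.3 with $\gamma=1$. By Hoffman's bound, polyhedral $\Omega_j$ satisfy it with some finite $\gamma$.

Replacing $F_j(y)$ by $F_j(Ry)/(LR)$, $\Omega_j$ by $\Omega_j/R$ and $\varepsilon$ by $\varepsilon/(LR)$, we may assume $L=R=1$.

**Lemma 3.1.** *Under Assumptions 3.1–3.3, the initial set $Z$ contains $z^\mu$. If $\|\hat x-x^\mu\|\le\sqrt\mu$, then $\|F(P_\Omega(\hat x))\|\le7\gamma\sqrt\mu$.*

**Proof.** Let $U=(U_1,\dots,U_m)$ be the stacked map, so that $\|U\|\le\sqrt2$. Put $\alpha=\|Ux^\mu\|$ and $\delta^2=\sum_j\operatorname{dist}(U_jx^\mu,\Omega_j)^2$. Take the inner product of the equation for $x^\mu$ with $x^\mu-x^*$. Monotonicity and the projection inequality give
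$$\delta^2+\mu\alpha(\alpha-\sqrt2)\le0 .$$
Hence $\alpha\le\sqrt2$ and $\delta^2\le\mu/2$. It follows that $\|p_j(z^\mu)-(0,G_j(0))\|\le\sqrt{20}<5$, and that
$$\|F(x^\mu)\|\le\sqrt2(\delta+\mu\alpha)\le3\sqrt\mu .$$
Finally, $F$ is 2-Lipschitz and $\|P_\Omega(\hat x)-x^\mu\|\le(1+\gamma)\sqrt\mu$. The residual is thus at most $(5+2\gamma)\sqrt\mu$. ∎

**Lemma 3.2.** *Suppose that $Z$ is contained in its initial set and*

$$\sum_{j=1}^m|q_j|\le E\quad\text{on }Z\times Z. \tag{3.1}$$

*Call the input $(h,I,S,\Gamma)$ admissible if*

$$|I|\le B^h,\qquad S\subset Z,\qquad \Gamma\ge EB^{h-D},\qquad |q_I|\le\Gamma\ \text{ on }S\times S.$$

*For an admissible input, all recursive calls are admissible. The returned set contains $z^\mu$ if $S$ does, and any two of its members satisfy*

$$\nu_I(z,z')\le\eta_h\Gamma. \tag{3.2}$$

**Proof.** By (3.1), Step 1 preserves admissibility. It can only strengthen (3.2). We use induction on $h$.

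Let $h=0$. If $z^\mu\in S$, then $\zeta(z^\mu)=T(\xi(z^\mu))$, so $z^\mu$ passes the test in Step 2. Every returned state satisfies $\|\zeta(z)-T(\xi(z))\|\le4\theta$. For two returned states, put
$$\alpha=\|\xi(z)-\xi(z')\|,\qquad \beta=\|\zeta(z)-\zeta(z')\| .$$
Then $\beta\le\alpha+8\theta$ and $\alpha+\beta\le4\rho$. Therefore
$$-q_j(z,z')=\beta^2-\alpha^2\le32\theta\rho=\eta_0\Gamma .$$

Let $h>0$. The calls for $t=0$ in Step 3 are admissible by (3.1). Suppose those for $t$ are admissible. Since $\eta_{h-1}\le1/(4B)$, after these calls we have $q_{I_i}\ge-\Gamma_t/(4B)$ on $S\times S$ for every $i$. By (2.2),
$$q_{I_i}\le\Gamma+\Gamma_t/4\le\max\{2\Gamma,\Gamma_t/2\}=\Gamma_{t+1}.$$
So the next calls are admissible too.

For the last $t$ we have $2^{-t}E=EB^{-D}\le\Gamma$, and hence $\Gamma_t=2\Gamma$. Thus Step 3 ends with $q_{I_i}\ge-\Gamma/(2B)$, and Lemma 2.4 applies. Part (i) of that lemma makes the calls in Step 4 admissible. By induction, no call removes $z^\mu$.

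Let $z,z'$ survive Step 4, and choose $(S_i',\Gamma_i')$ as in part (ii). Both states were returned by each of the corresponding calls. Hence
$$\nu_I(z,z')=\sum_i\nu_{I_i}(z,z')\le\eta_{h-1}\sum_i\Gamma_i'\le\eta_{h-1}\Lambda\Gamma=\eta_h\Gamma .\qquad∎$$

**Theorem 3.1.** *Let $F$ and $\Omega$ have the form (1.2), and suppose that Assumptions 3.1–3.3 hold. Let $m\ge16$ and $0<\varepsilon\le LR$. After scaling, run Algorithm 2.2 with*

$$\mu=\Big(\frac{\varepsilon}{7\gamma LR}\Big)^2,\qquad B=2^{\lceil\sqrt{\log m\log\log m}\,\rceil},\qquad D=\Big\lceil\frac{\log m}{\log B}\Big\rceil .$$

*It yields $x\in\Omega$ with $\|F(x)\|\le\varepsilon$. The number of evaluations, each returning the element values at one point, is at most*

$$\exp\!\Big(Cw^2\sqrt{\log m\,\log\log m}\Big)\,\log^2\frac{2\gamma LR}{\varepsilon}, \tag{3.3}$$

*where $C$ is an absolute constant.*

**Proof.** Initially $z^\mu\in Z$, and each $p_j(Z)$ has diameter at most 10. Thus $|q_j|\le50$, and (3.1) holds.

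Suppose (3.1) holds before a pass through Step 2. The call is admissible, so it retains $z^\mu$. Since $\sum_jq_j=0$, Lemma 3.2 gives
$$\sum_j|q_j|=2\nu_{\{1,\dots,m\}}\le2\eta_DE\le E/2$$
on the new set. Hence (3.1) is preserved when $E$ is halved.

In Step 3, let $y_j^\circ$ be the first component of $g(0)$. Both $g(0)$ and $p_j(z^\mu)$ lie on the graph of $G_j$. Strong monotonicity and Lemma 2.1 give
$$\mu\|y_j^\circ-U_jx^\mu\|^2\le q\big(g(0)-p_j(z^\mu)\big)\le\|M^+(p_j(z^\mu)-\bar p)\|^2\le3dE\le\frac{\mu^2}{4m}.$$
Therefore $\|\hat y_j-U_jx^\mu\|\le\sqrt{\mu/m}$, and so $\|\hat x-x^\mu\|\le\sqrt\mu$. Lemma 3.1 proves the residual bound.

It remains to count rounds. Put $\mathcal L=\log(dm/\mu)$. There are $O(\mathcal L)$ passes through Step 2. Let $c_h$ be the largest number of rounds used by a call at level $h$.

At level 0 we have $EB^{-D}\le\Gamma\le50m$. Each net point requires Lemma 2.2 with $\tau=\min\{1,\theta/\|M\|\}$. Consequently,
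$$c_0\le(288d/\eta_0)^d\cdot O\big(d^2(\mathcal L+\log(1/\eta_0))\big).$$
Calls on different subintervals share their rounds, so
$$c_h\le(1+D\log B+\Lambda)\,c_{h-1}.$$

Our parameters satisfy
$$D=O\big(\sqrt{\log m/\log\log m}\big),\qquad \log\Lambda=O(w\log\log m).$$
Thus both $\log(1/\eta_0)=\log(4B\Lambda^D)$ and $D\log(1+D\log B+\Lambda)$ are $O(w\sqrt{\log m\log\log m})$. As $d=2w$, we obtain
$$c_D\le\exp\big(O(w^2\sqrt{\log m\log\log m})\big)\,\mathcal L .$$
Step 3 adds $O(d^2\mathcal L)$ rounds, and each round costs two evaluations. This proves (3.3). ∎

## 4. Examples

In the first two problems, the ordinary vector $F(x)$ already determines the element values. The third problem shows the cost of weakening monotonicity.

**Problem 4.1.** *Nonexpansive time stepping.* Let $T_1,\dots,T_m:\mathbb R^w\to\mathbb R^w$ be nonexpansive, with $\|T_j(0)\|\le1$. We seek the trajectory $x_0^*=0$, $x_j^*=T_j(x_{j-1}^*)$. Take $\Omega=\mathbb R^n$ and

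$$F_j(a,b)=\big(\tfrac12a,\ \tfrac12b-T_j(a)\big)\quad(j<m),\qquad F_m(a,b)=\big(\tfrac12a,\ b-T_m(a)\big).$$

These elements are monotone and 2-Lipschitz. The blocks of $F(x)$ are $x_0/2$ and $x_j-T_j(x_{j-1})$. Hence $\|x_j-x_j^*\|\le2\sqrt{m+1}\,\|F(x)\|$, and we may take $R=m^{3/2}$.

For fixed $w$ and $\varepsilon\le1$, Theorem 3.1 computes the whole trajectory within $\varepsilon$ in $m^{o(1)}\log^2(2/\varepsilon)$ rounds. Each round calls each $T_j$ at most once. No smoothness, strict contraction or coarse propagator is needed.

**Problem 4.2.** *Semilinear systems.* Let
$$F(x)=Ax+(\Phi_0(x_0),\dots,\Phi_m(x_m)),$$
where $A$ is a known block tridiagonal matrix with $A+A^T\succeq0$, and the unknown maps $\Phi_j$ are monotone and $L_0$-Lipschitz.

A block bidiagonal Cholesky factorization writes $(A+A^T)/2$ as a sum of positive semidefinite matrices supported on adjacent pairs of blocks. Each has norm at most $\|A\|$. Distributing the skew part of $A$ and the maps $\Phi_j$ among these pairs gives (1.2), with monotone elements and $L=3\|A\|+L_0$. The element values can be read from $F(x)-Ax$. Under Assumptions 3.1 and 3.3, the bound (3.3) therefore holds for ordinary evaluations of $F$.

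**Problem 4.3.** *A bidiagonal system satisfying the Minty condition.* Let $w=1$, $\Omega=\{0\}\times[0,1]^m$, $s\in\Omega$ and $\delta=1/(4m^2)$. Define

$$F_j(a,b)=\Big(0,\ \tfrac12\max\{0,\delta-|a-s_{j-1}|\}\,P_{[-1,1]}(b-s_j)\Big).$$

Each element is 1-Lipschitz, and $s$ is the only solution of (1.1). Moreover, $\langle F_j(y),y-U_js\rangle\ge0$ for all $y$. Thus every element, and $F$ itself, satisfies the Minty condition at the solution. All the assumptions of [3] hold.

**Theorem 4.1.** *Let $\varepsilon=1/(128m^4)$. For every randomized method using fewer than $m$ rounds, there is an $s$ in Problem 4.3 for which it finds $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ with probability at most $1/4$.*

**Proof.** Note that $\varepsilon=\delta^2/8$. Suppose $x\in\Omega$ and $\|F(x)\|\le\varepsilon$. If $|x_{j-1}-s_{j-1}|\le\delta/2$, then component $j$ of $F$ forces $|x_j-s_j|\le\delta/2$. Since $x_0=s_0$, it follows that $|x_m-s_m|\le\delta/2$.

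Choose $s_1,\dots,s_m$ independently and uniformly in $[0,1]$, and fix the random choices of the method. Consider a modified run in which round $t$ returns the true value of $F_j$ for $j\le t$ and zero for $j>t$. The queries of round $t$ in this run depend only on $s_0,\dots,s_{t-1}$.

For $j>t$, the zero answer can be wrong only if the first coordinate of the query is within $\delta$ of $s_{j-1}$. This has probability at most $2\delta$. Hence the true and modified runs differ with probability at most $\delta m(m-1)$.

The output of the modified run is independent of $s_m$, so it succeeds with probability at most $\delta$. The success probability of the true run is thus at most $\delta m^2=1/4$. Averaging over the random choices of the method gives the required $s$. ∎

An evaluation of $F$ is a special case of a round, so the same lower bound holds for evaluations.

## 5. Conclusion

For fixed bandwidth, equations with accessible monotone Lipschitz elements and linearly regular banded constraints can be solved with $n^{o(1)}\log^2(1/\varepsilon)$ evaluations. Under the Minty condition, the same structure can require order $n$ evaluations at inverse polynomial accuracy. The two assumptions, which play the same role in the convergence proofs of projection methods, therefore lead to very different complexities.

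We do not know whether the factor $n^{o(1)}$ can be made polylogarithmic, or whether the bound can be attained with nearly linear arithmetic cost. It also remains open whether it holds when only the sum $F$ is monotone and only its values are observed.

## References

[1] A. Griewank, Ph.L. Toint, Partitioned variable metric updates for large structured optimization problems, Numer. Math. 39 (1982) 119–137.

[2] M.V. Solodov, B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Springer, 1998, pp. 355–369.

[3] L. Zheng, L. Yang, Y. Liang, A conjugate gradient projection method for solving equations with convex constraints, J. Comput. Appl. Math. 375 (2020) 112781.

[4] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm, in: Proc. ICML, 2021.

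[5] A. Nemirovski, S. Onn, U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010) 52–78.

[6] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432, 2025.

[7] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[8] A.R. Curtis, M.J.D. Powell, J.K. Reid, On the estimation of sparse Jacobian matrices, J. Inst. Math. Appl. 13 (1974) 117–119.

[9] D.S. Hochbaum, J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37 (1990) 843–862.

[10] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811, 2022.

[11] J.-L. Lions, Y. Maday, G. Turinici, Résolution d'EDP par un schéma en temps « pararéel », C. R. Acad. Sci. Paris Sér. I 332 (2001) 661–668.

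[12] A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345–363.

[13] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[14] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
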